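\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\scal}[2]{\left\langle{#1}\mid{#2}\right\rangle}
\newcommand{\KK}{\mathcal K}
\newcommand{\FF}{\mathcal F}
\newcommand{\BP}{\mathcal P}
\newcommand{\NN}{\mathbb N}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\pt}{\widetilde p}
\newcommand{\xb}{\overline x}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}
\renewcommand{\theenumii}{(\alph{enumii})}
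\renewcommand{\labelenumii}{\textup{\theenumii}}

\begin{document}
\title{\sffamily\huge A short proof of the almost sure convergence of the
forward-backward-forward splitting algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of V\~u's theorem on the almost sure convergence of the
variable metric forward-backward-forward algorithm with stochastic errors.
The proof works on one sample path at a time, and it needs neither
supermartingales, nor the theory of quasi-Fej\'er sequences, nor the maximal
monotonicity of a sum.
\end{abstract}

{\bf Keywords:} monotone inclusion, operator splitting,
forward-backward-forward algorithm, variable metric, stochastic errors,
conditional Borel--Cantelli lemma

{\bf Mathematics Subject Classifications (2020)}: 47H05, 47J25, 60F15, 90C25

\section{Introduction}

Tseng's forward-backward-forward algorithm \cite{Tseng} finds a zero of $A+B$
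in a Hilbert space, where $A$ is maximally monotone and $B$ is monotone and
Lipschitzian. It is an instance of the hybrid proximal extragradient method
\cite{SS}, it tolerates summable errors \cite{BC,Svaiter}, and it can be run in
a variable metric \cite{Vu13}. V\~u \cite[Theorem~3.1]{Vu16} showed that the
variable metric version converges almost surely when the errors are random and
their conditional $L^2$ norms are summable.

The proof in \cite{Vu16} is the only one of the full theorem that we know of.
It extends the stochastic quasi-Fej\'er theory of \cite{CP} to variable
metrics, derives one conditional inequality for the distance to a solution and
another for its square, and applies the Robbins--Siegmund theorem \cite{RS} to
each. A density argument makes the exceptional null set independent of the
solution, and the maximal monotonicity of $A+B$ identifies the weak cluster
points. The recent general frameworks \cite{CM1,CM2}, which have a fixed metric,
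also rest on \cite{CP,RS}.

The aim of this note is to prove the whole theorem without these tools. We use
three observations. First, the errors are summable along almost every path, by
the easy half of the conditional Borel--Cantelli lemma \cite{Chen}. This gives
a single null set, which does not depend on any solution. Second, on a fixed
path we may add the sum of all future errors to the distance to a solution, and
the resulting quantity satisfies one telescoping inequality with no error term.
Third, Tseng's one-step inequality, applied at a weak cluster point, already
shows that this point is a solution. The only result on monotone operators that
we quote is Minty's theorem, which is needed to define the algorithm. Pathwise
reductions have been used for other stochastic iterations, for instance in
\cite{BrCo} and in the proof of \cite[Theorem~4.1]{CM2}. Our other sources are
given in Remark~\ref{r:credit}.

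Section~\ref{s:pre} fixes the notation and contains three lemmas. The theorem is
stated and proved in Section~\ref{s:main}.

\section{Notation, background and preliminary results}
\label{s:pre}

Let $\KK$ be a real separable Hilbert space with scalar product
$\scal{\cdot}{\cdot}$ and norm $\|\cdot\|$. We write $\weakly$ for weak and
$\to$ for strong convergence. A weak cluster point is the weak limit of a
subsequence. The usual order on bounded self-adjoint operators is written
$\preccurlyeq$. For $\alpha>0$, $\BP_\alpha(\KK)$ is the set of such operators
$M$ with $\alpha\Id\preccurlyeq M$, and $\|x\|_M=\sqrt{\scal{Mx}{x}}$. These
operators are invertible, and inversion reverses their order. Recall also that
\begin{equation}
\label{e:pos}
0\preccurlyeq M\preccurlyeq\lambda\Id\quad\Rightarrow\quad
(\forall x\in\KK)\quad\|Mx\|^2\leq\lambda\scal{Mx}{x}.
\end{equation}

For $A\colon\KK\to2^{\KK}$ we set $\gra A=\{(x,u)\mid u\in Ax\}$,
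$\zer A=\{x\mid 0\in Ax\}$ and $J_A=(\Id+A)^{-1}$. The operator $A$ is monotone
if $\scal{x-y}{u-v}\geq0$ for all $(x,u)$ and $(y,v)$ in $\gra A$, and maximally
monotone if in addition it has no proper monotone extension. It is uniformly
monotone at $x$ if $\scal{x-y}{u-v}\geq\phi(\|x-y\|)$ for all $u\in Ax$ and
$(y,v)\in\gra A$, with some nondecreasing
$\phi\colon\left[0,+\infty\right[\to[0,+\infty]$ that vanishes only at $0$. It
is demiregular at $x$ \cite[Definition~2.3]{ABC} if the conditions
$(x_n,u_n)\in\gra A$, $x_n\weakly x$ and $u_n\to u\in Ax$ force $x_n\to x$.

Random vectors are Borel measurable maps from a probability space
$(\Omega,\FF,\PP)$ to $\KK$. A filtration is an increasing sequence of
sub-$\sigma$-algebras of $\FF$. Conditional expectations are taken only of
nonnegative random variables, and have values in $[0,+\infty]$.

\begin{lemma}
\label{l:res}
Let $A\colon\KK\to2^{\KK}$ be maximally monotone, let $\gamma>0$, and let
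$U\in\BP_\alpha(\KK)$ satisfy $\|U\|\leq\mu$. Then $J_{\gamma UA}$ is a
single-valued $\sqrt{\mu/\alpha}$-Lipschitzian operator defined on all of $\KK$.
\end{lemma}
\begin{proof}
Minty's theorem \cite{Minty} states that the resolvent of a maximally monotone
operator on a real Hilbert space is everywhere defined, single-valued and
nonexpansive. Since $\scal{x}{U^{-1}(\gamma Uu)}=\gamma\scal{x}{u}$ and
$\gamma U$ is bijective, $\gamma UA$ is maximally monotone on
$(\KK,\|\cdot\|_{U^{-1}})$. It remains to note that
$\mu^{-1}\|\cdot\|^2\leq\|\cdot\|_{U^{-1}}^2\leq\alpha^{-1}\|\cdot\|^2$.
\end{proof}

The next lemma is a known form of L\'evy's conditional Borel--Cantelli lemma;
see \cite{Chen}. The variables need not be adapted to the filtration. This
matters here, because the iterates do not determine the individual errors.

\begin{lemma}
\label{l:bc}
Let $(\FF_n)_{n\in\NN}$ be a filtration and let $(\xi_n)_{n\in\NN}$ be
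nonnegative random variables. If $\sum_{n}\E[\xi_n|\FF_n]<+\infty$ $\PP$-a.s.,
then $\sum_{n}\xi_n<+\infty$ $\PP$-a.s.
\end{lemma}
\begin{proof}
The variable $S_n=\sum_{k\leq n}\E[\xi_k|\FF_k]$ is $\FF_n$-measurable. Hence,
for every $m\in\NN$,
\begin{equation}
\E\Big[\sum_{n\in\NN}1_{\{S_n\leq m\}}\xi_n\Big]
=\E\Big[\sum_{n\in\NN}1_{\{S_n\leq m\}}\E[\xi_n|\FF_n]\Big]\leq m.
\end{equation}
Thus $\sum_n\xi_n<+\infty$ $\PP$-a.s.\ on $\{\sup_nS_n\leq m\}$, and the union
of these events has probability~$1$.
\end{proof}

The last lemma is Opial's argument \cite{Opial} for decreasing metrics. Its
variable metric form goes back to \cite{CV}.

\begin{lemma}
\label{l:opial}
Let $\rho>0$, let $(W_n)_{n\in\NN}$ be a sequence in $\BP_\rho(\KK)$ with
$W_{n+1}\preccurlyeq W_n$, and let $z$ and $z'$ be weak cluster points of a
sequence $(x_n)_{n\in\NN}$ in $\KK$. If $\|x_n-z\|_{W_n}^2$ and
$\|x_n-z'\|_{W_n}^2$ have finite limits $\ell$ and $\ell'$, then $z=z'$.
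\end{lemma}
\begin{proof}
By symmetry we may assume that $\ell'\leq\ell$. Set $h=z-z'$. For $m\leq n$,
\eqref{e:pos} gives
$\|W_mh-W_nh\|^2\leq\|W_0\|(\|h\|_{W_m}^2-\|h\|_{W_n}^2)$. As
$(\|h\|_{W_n})_{n\in\NN}$ is nonincreasing, $(W_nh)_{n\in\NN}$ converges
strongly. Passing to the limit in
\begin{equation}
\|x_n-z'\|_{W_n}^2\geq\|x_n-z\|_{W_n}^2+2\scal{x_n-z}{W_nh}+\rho\|h\|^2
\end{equation}
along a subsequence that converges weakly to $z$, we get
$\ell'\geq\ell+\rho\|h\|^2$. So $h=0$.
\end{proof}

\section{The stochastic forward-backward-forward splitting algorithm}
\label{s:main}

The following is \cite[Theorem~3.1]{Vu16}, without its square integrability
assumptions and with the convergence of $(p_n)_{n\in\NN}$ added. We make
explicit two conventions that the proof in \cite{Vu16} uses: the iterates are
adapted to the filtration, and the operators $U_n$ are self-adjoint (see
Example~\ref{ex:sa}).

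\begin{theorem}
\label{t:main}
Let $\alpha>0$ and $\beta>0$. Suppose that $A\colon\KK\to2^{\KK}$ is maximally
monotone, that $B\colon\KK\to\KK$ is monotone and $\beta$-Lipschitzian, and that
$\zer(A+B)\neq\varnothing$. Let $(\eta_n)_{n\in\NN}$ be nonnegative and
summable, and let $(U_n)_{n\in\NN}$ in $\BP_\alpha(\KK)$ satisfy
\begin{equation}
\label{e:U}
\mu=\sup_{n\in\NN}\|U_n\|<+\infty\quad\text{and}\quad
(\forall n\in\NN)\quad U_n\preccurlyeq(1+\eta_n)U_{n+1}.
\end{equation}
Take $0<\varepsilon<1/(\beta\mu+1)$ and $(\gamma_n)_{n\in\NN}$ in
$[\varepsilon,(1-\varepsilon)/(\beta\mu)]$. Given random vectors $x_0$ and
$(a_n,b_n,c_n)_{n\in\NN}$, iterate
\begin{equation}
\label{e:alg}
(\forall n\in\NN)\quad
\left\lfloor
\begin{array}{l}
y_n=x_n-\gamma_nU_n(Bx_n+a_n)\\
p_n=J_{\gamma_nU_nA}y_n+b_n\\
q_n=p_n-\gamma_nU_n(Bp_n+c_n)\\
x_{n+1}=x_n-y_n+q_n,
\end{array}
\right.
\end{equation}
and set $\pt_n=J_{\gamma_nU_nA}(x_n-\gamma_nU_nBx_n)$. Let $(\FF_n)_{n\in\NN}$
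be a filtration such that each $x_n$ is $\FF_n$-measurable, for instance
$\FF_n=\sigma(x_0,\ldots,x_n)$, and assume that
\begin{equation}
\label{e:noise}
\sum_{n\in\NN}\Big(\sqrt{\E[\|a_n\|^2|\FF_n]}+\sqrt{\E[\|b_n\|^2|\FF_n]}
+\sqrt{\E[\|c_n\|^2|\FF_n]}\Big)<+\infty\quad\PP\text{-a.s.}
\end{equation}
Then there is a random vector $\xb$ with values in $\zer(A+B)$ that has the
following properties.
\begin{enumerate}
\item\label{t:i}
$\sum_{n}\E[\|x_n-p_n\|^2|\FF_n]<+\infty$ and
$\sum_{n}\E[\|y_n-q_n\|^2|\FF_n]<+\infty$ $\PP$-a.s.
\item\label{t:ii}
$x_n\weakly\xb$, $\pt_n\weakly\xb$ and $p_n\weakly\xb$ $\PP$-a.s.
\item\label{t:iii}
$x_n\to\xb$, $\pt_n\to\xb$ and $p_n\to\xb$ $\PP$-a.s., provided that for almost
every $\omega$ one of the following holds.
\begin{enumerate}
\item\label{t:iiia} $A+B$ is demiregular at $\xb(\omega)$.
\item\label{t:iiib} $A$ or $B$ is uniformly monotone at $\xb(\omega)$.
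\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{l:res}, all the sequences are well defined and consist of random
vectors. We first rescale the metrics so that they decrease. Set
$\pi_n=\prod_{k<n}(1+\eta_k)$, $W_n=(\pi_nU_n)^{-1}$,
$\|\cdot\|_n=\|\cdot\|_{W_n}$ and $\rho=1/(\mu\sup_n\pi_n)>0$. Then \eqref{e:U}
gives
\begin{equation}
\label{e:W}
\rho\Id\preccurlyeq W_{n+1}\preccurlyeq W_n\preccurlyeq\alpha^{-1}\Id.
\end{equation}

\emph{One exact step.} For $n\in\NN$ and $x\in\KK$, define
\[
P_nx=J_{\gamma_nU_nA}(x-\gamma_nU_nBx)\quad\text{and}\quad
G_nx=(\gamma_nU_n)^{-1}(x-P_nx)-Bx+BP_nx.
\]
With $\theta=(\varepsilon\alpha)^{-1}+\beta$, these definitions yield
\begin{equation}
\label{e:G}
G_nx\in(A+B)P_nx\quad\text{and}\quad\|G_nx\|\leq\theta\|x-P_nx\|.
\end{equation}
We claim that, for all $x$ and $z$ in $\KK$,
\begin{equation}
\label{e:step}
\scal{P_nx-z}{G_nx}\geq0\quad\Rightarrow\quad
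\|x-\gamma_nU_nG_nx-z\|_n^2+\varepsilon\|x-P_nx\|_n^2\leq\|x-z\|_n^2.
\end{equation}
Indeed, write $p=P_nx$, $r=x-p$ and $s=\gamma_nU_n(Bx-Bp)$, so that
$r-s=\gamma_nU_nG_nx$. We have
\[
\|s\|_{U_n^{-1}}^2=\gamma_n^2\|Bx-Bp\|_{U_n}^2\leq\gamma_n^2\mu\beta^2\|r\|^2
\leq(\gamma_n\beta\mu)^2\|r\|_{U_n^{-1}}^2,
\]
and hence $\|s\|_n^2\leq(1-\varepsilon)\|r\|_n^2$. The claim now follows from
\begin{align*}
\|x-z\|_n^2-\|x-\gamma_nU_nG_nx-z\|_n^2
&=\|p-z+r\|_n^2-\|p-z+s\|_n^2\\
&=\|r\|_n^2-\|s\|_n^2+2\gamma_n\pi_n^{-1}\scal{p-z}{G_nx}.
\end{align*}

\emph{The errors.} Note that $\pt_n=P_nx_n$, and set $u_n=G_nx_n$ and
$\delta_n=\|a_n\|+\|b_n\|+\|c_n\|$. Then \eqref{e:alg} gives
\begin{equation}
\label{e:rec}
x_{n+1}-x_n=q_n-y_n=-\gamma_nU_nu_n+e_n,
\end{equation}
where $e_n=p_n-\pt_n-\gamma_nU_n(Bp_n-B\pt_n+c_n-a_n)$. Since
$\|\gamma_nU_n\|\leq\beta^{-1}$, we have
$\|e_n\|\leq2\|p_n-\pt_n\|+\beta^{-1}\delta_n$ and, by Lemma~\ref{l:res},
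$\|p_n-\pt_n\|\leq\beta^{-1}\sqrt{\mu/\alpha}\,\|a_n\|+\|b_n\|$. So there is a
constant $\kappa$, depending only on $\alpha$, $\beta$ and $\mu$, such that
\begin{equation}
\label{e:err}
\|p_n-\pt_n\|+\|e_n\|\leq\kappa\delta_n.
\end{equation}
By \eqref{e:noise}, Jensen's inequality and Lemma~\ref{l:bc}, the event
$\Omega_0=\{\sum_n\delta_n<+\infty\}$ has probability~$1$.

\emph{One path.} Fix $\omega\in\Omega_0$ and drop it from the notation. Let
$z\in\zer(A+B)$ and set
\[
d_n=\|x_n-z\|_n,\qquad t_n=\|x_n-\gamma_nU_nu_n-z\|_n,\qquad
\tau_n=\sum_{k\geq n}\|e_k\|_k.
\]
By \eqref{e:W} and \eqref{e:err}, $\tau_n$ is finite and tends to $0$. Since
$A+B$ is monotone, \eqref{e:G} gives $\scal{\pt_n-z}{u_n}\geq0$, so
\eqref{e:step} gives $t_n^2+\varepsilon\rho\|x_n-\pt_n\|^2\leq d_n^2$. In
particular $t_n\leq d_n$. Moreover,
$d_{n+1}\leq\|x_{n+1}-z\|_n\leq t_n+\|e_n\|_n$ by \eqref{e:W} and
\eqref{e:rec}. Therefore
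\begin{equation}
\label{e:tele}
(d_{n+1}+\tau_{n+1})^2\leq(t_n+\tau_n)^2
\leq(d_n+\tau_n)^2-\varepsilon\rho\|x_n-\pt_n\|^2.
\end{equation}
Thus $(d_n+\tau_n)_{n\in\NN}$ is nonincreasing, and the inequalities telescope.
We conclude that, on $\Omega_0$,
\begin{equation}
\label{e:path}
\sum_{n\in\NN}\|x_n-\pt_n\|^2<+\infty\quad\text{and}\quad
(\|x_n-z\|_n)_{n\in\NN}\ \text{converges for every }z\in\zer(A+B).
\end{equation}
In view of \eqref{e:W}, \eqref{e:G} and \eqref{e:err}, it follows that on
$\Omega_0$ the sequence $(x_n)_{n\in\NN}$ is bounded, $u_n\to0$,
$x_n-\pt_n\to0$ and $p_n-\pt_n\to0$. So in \ref{t:ii} and \ref{t:iii} it is
enough to treat one of the three sequences.

\ref{t:i}: By \eqref{e:G}, \eqref{e:rec} and \eqref{e:err}, everywhere on
$\Omega$,
\begin{equation}
\label{e:resid}
\|x_n-p_n\|^2+\|y_n-q_n\|^2
\leq2(1+\theta/\beta)^2\|x_n-\pt_n\|^2+2\kappa^2\delta_n^2.
\end{equation}
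Condition on $\FF_n$ and sum over $n$. The first term on the right is
$\FF_n$-measurable, as $P_n$ is continuous, and it is $\PP$-a.s.\ summable by
\eqref{e:path}. For the second term, $\sum_n\E[\delta_n^2|\FF_n]<+\infty$
$\PP$-a.s.\ by \eqref{e:noise}, because
$\delta_n^2\leq3(\|a_n\|^2+\|b_n\|^2+\|c_n\|^2)$ and summable sequences are
square summable.

\ref{t:ii}: Fix $\omega\in\Omega_0$ and let $w$ be a weak cluster point of
$(x_n)_{n\in\NN}$, hence of $(\pt_n)_{n\in\NN}$. By \eqref{e:G} and
monotonicity, $\scal{P_0w-\pt_n}{G_0w-u_n}\geq0$ for every $n$. Since $u_n\to0$,
the limit along a subsequence is
\[
\scal{P_0w-w}{G_0w}\geq0.
\]
We may therefore apply \eqref{e:step} with $n=0$ and $x=z=w$. Its right-hand
side vanishes, so $P_0w=w$, and \eqref{e:G} gives $0=G_0w\in(A+B)w$. By
\eqref{e:path} and Lemma~\ref{l:opial}, the bounded sequence $(x_n)_{n\in\NN}$
has only one weak cluster point. Hence it converges weakly to a point
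$\xb(\omega)\in\zer(A+B)$.

Outside $\Omega_0$, let $\xb$ be a fixed point of the set $\zer(A+B)$. For every
$h\in\KK$, $\scal{\xb}{h}$ is measurable, being the limit of $\scal{x_n}{h}$ on
$\Omega_0$. Expansion in a countable orthonormal basis then shows that $\xb$ is
a random vector.

\ref{t:iiia}: Fix $\omega\in\Omega_0$ at which the assumption holds. We have
$(\pt_n,u_n)\in\gra(A+B)$, $\pt_n\weakly\xb$ and $u_n\to0\in(A+B)\xb$. Hence
$\pt_n\to\xb$.

\ref{t:iiib}: Fix $\omega\in\Omega_0$ at which the assumption holds. Since
$u_n-B\pt_n\in A\pt_n$ and $-B\xb\in A\xb$, both terms on the left of
\[
\scal{\pt_n-\xb}{u_n-B\pt_n+B\xb}+\scal{\pt_n-\xb}{B\pt_n-B\xb}
=\scal{\pt_n-\xb}{u_n}\to0
\]
are nonnegative, and one of them is at least $\phi(\|\pt_n-\xb\|)$, where $\phi$
is the function given by uniform monotonicity. As $\phi$ is nondecreasing and
vanishes only at $0$, we get $\pt_n\to\xb$.
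\end{proof}

\begin{corollary}
Assertions \ref{t:ii} and \ref{t:iii} of Theorem~\ref{t:main} remain true if
\eqref{e:noise} is weakened to
$\sum_n\E[\|a_n\|+\|b_n\|+\|c_n\|\,|\FF_n]<+\infty$ $\PP$-a.s., or further to
$\sum_n(\|a_n\|+\|b_n\|+\|c_n\|)<+\infty$ $\PP$-a.s. In both cases,
$\sum_n(\|x_n-p_n\|^2+\|y_n-q_n\|^2)<+\infty$ $\PP$-a.s.
\end{corollary}
\begin{proof}
Outside the proof of \ref{t:i}, condition \eqref{e:noise} served only to obtain
$\PP(\Omega_0)=1$, and this still holds by Lemma~\ref{l:bc} or by assumption.
The last claim follows from \eqref{e:path} and \eqref{e:resid}.
\end{proof}

\begin{remark}
\label{r:credit}
We record the origin of the ingredients.
\begin{enumerate}
\item
For $z\in\zer(A+B)$, \eqref{e:step} is the inequality of Tseng \cite{Tseng}, in
the variable metric setting of \cite{Vu13}. We derived it as in the analysis of
the hybrid proximal extragradient method; see \cite{SS} and
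\cite[Lemma~2.9]{Svaiter}. Its use with $x=z=w$ is a variant of Minty's device
of testing a limit against a well chosen point of the graph.
\item
The pairs $(\pt_n,u_n)$ and the treatment of \ref{t:iii} follow
\cite{BC,Vu13,Vu16}. The merging of the errors into one additive term is found,
for a fixed metric, in \cite[Section~3]{Svaiter}. Dividing by $\pi_n$ and adding
the tail $\tau_n$ are classical devices for numerical sequences. Note that
$\tau_n$ depends on the future, so that \eqref{e:tele} is not an inequality
between adapted processes.
\item
After Lemma~\ref{l:bc}, one could also obtain the convergence in \ref{t:ii} and
\ref{t:iii} by quoting the deterministic result \cite[Theorem~3.1]{Vu13}. The
proof of that result, however, again uses two separate recursions, the
quasi-Fej\'er theory of \cite{CV}, and the maximal monotonicity of $A+B$. Here
they are replaced by \eqref{e:tele}, Lemma~\ref{l:opial}, and the second use of
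\eqref{e:step}.
\end{enumerate}
\end{remark}

Self-adjointness of $U_n$ is assumed in \cite{Vu13}. It is not written in the
statement of \cite[Theorem~3.1]{Vu16}, although the proof there works with the
scalar products induced by $U_n^{-1}$. The following example shows that it has
to be read as part of the hypotheses.

\begin{example}
\label{ex:sa}
Regard $\KK=\mathbb C$ as a real Hilbert space. Take $A=0$, $Bx=\mathrm ix$,
$U_nx=(1+\mathrm i)x$, and no errors. Then $\zer(A+B)=\{0\}$ and
$\scal{x}{U_nx}=\|x\|^2$. If the operator inequalities are read as inequalities
between quadratic forms, all the hypotheses other than self-adjointness hold
with $\alpha=\beta=1$, $\mu=\sqrt2$, $\eta_n=0$, $\varepsilon=1/4$ and
$\gamma_n=1/2$. But \eqref{e:alg} becomes $x_{n+1}=(3/2-\mathrm i)x_n$, which is
unbounded whenever $x_0\neq0$.
\end{example}

\end{document}
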